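# How the Birth Surplus Limits Comma Selection at a Cliff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze how long a $(\mu,\lambda)$ ES needs to get over a cliff in $\mathbb R^n$. The ES picks parents uniformly at random, uses no recombination, and keeps its mutation strength fixed. Jägersküpper and Storch showed that the (1,2) ES escapes quickly, however high the cliff is. We determine how far this extends to populations.

We first consider their piecewise linear function, with Gaussian or unit isotropic mutations and a start close to a sufficiently high cliff. For all $\mu<\lambda$, the expected number of steps until the escape lies between $e^{c(\lambda-\mu)}/4$ and $e^{C(\lambda-\mu)}\lambda\ln^2\lambda$, where $c,C>0$ are absolute constants. Thus the deciding parameter is the birth surplus $\lambda-\mu$, and not the selection pressure $\lambda/\mu$.

We then turn to the spherically symmetric function CLIFF with a constant cliff height. For $\lambda\le n^{1/5}$, some Gaussian mutation strength $\sigma=O(1/n)$ lets the ES pass the cliff in polynomial time with constant probability if and only if $\lambda-\mu=O(\log n)$.

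## 1 Introduction

The usual argument for comma selection is that an evolution strategy (ES) which forgets its parents can leave a local optimum. Jägersküpper and Storch (2006) made this argument rigorous in $\mathbb R^n$. They considered cliffs, which are known to stop elitist ESs (Jägersküpper, 2005). They proved that a (1,2) ES started next to the cliff of a piecewise linear function passes it for good within $n^\varepsilon$ steps with overwhelming probability, whatever its height. They also outlined a proof that, for a large constant $\lambda$, a $(1,\lambda)$ ES passes the cliff of the bimodal function CLIFF in $O(n)$ steps. Both results concern a single parent. We ask for which $\mu$ and $\lambda$ the advantage of comma selection persists.

The closest related results concern bit strings. On a discrete cliff, Jägersküpper and Storch (2007) obtained bounds exponential in $\lambda$ for the $(1,\lambda)$ EA, and Hevia Fajardo and Sudholt (2021) sharpened them. Results for the $(\mu,\lambda)$ EA are mostly organized by the ratio $\lambda/\mu$. A small ratio prevents efficient hill climbing (Antipov et al., 2019). With a large ratio and a large population the algorithm behaves much like an elitist one (Lehre, 2011), and it can be trapped accordingly (Dang et al., 2021; Doerr, 2022).

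The latter reasoning carries over to our setting when $\lambda\ge(2+\Omega(1))\mu$. A parent at the edge loses half of its offspring over the cliff, and by a Chernoff bound the other half fill the next population. For smaller ratios this argument fails, and one might hope that such mild selection lets the population flow over the cliff.

We show that the ratio is the wrong parameter. The time to pass a high cliff is $e^{\Theta(\lambda-\mu)}$, up to a factor $\lambda\ln^2\lambda$ (Theorems 3 and 8). For instance, the $(\mu,\mu+1)$ ES needs $O(\mu\log^2\mu)$ steps in expectation. The $(\mu,\mu+\lceil\sqrt\mu\,\rceil)$ ES needs $e^{\Omega(\sqrt\mu)}$ steps, although its ratio also tends to 1. Theorem 9 establishes the resulting threshold on CLIFF. All results assume a fixed mutation strength and no recombination, and we do not determine the constant in the exponent.

Informally, selection needs about $\lambda/(\lambda-\mu)$ steps to reshape the population. Over that period, sampling perturbs a population average with variance about $1/(\lambda-\mu)$. An escape requires this noise to overrule selection.

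Several of our tools come from the theory of branching random walks with selection. These are first-moment bounds along lineages and the observation that a family spared by selection must outgrow the population (cf. Bérard and Gouéré, 2010). Exponential potentials are also standard there, and Lengler and Ravi (2026) apply one to the $(\mu+1)$ ES. The change of measure in Section 3 is the usual one from large-deviation theory.

## 2 The linear scenario: a lower bound

Let $1\le\mu<\lambda$. In step $t$, the $(\mu,\lambda)$ ES creates a multiset $O_t$ of $\lambda$ independent offspring. Each is a uniformly chosen member of the parent population $P_{t-1}$ plus a mutation vector. The $\mu$ best offspring form $P_t$, and the others are *discarded*. We write

$$k:=\lambda-\mu,\qquad s:=k/\lambda,\qquad r:=\mu/\lambda=1-s.$$

A mutation is either Gaussian with covariance $\sigma^2I$, or uniform on the unit sphere. In the latter case we assume $n\ge3$ and put $\sigma:=1/\sqrt n$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

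Let $\mathrm{SUM}(\mathbf z):=\sum_i z_i$. The function of Jägersküpper and Storch (2006), to be minimized, is

$$\mathrm{LINCLIFF}^\Delta_n(\mathbf z):=\mathrm{SUM}(\mathbf z)+\sqrt n\,\Delta\cdot\mathbb 1_{\{\mathrm{SUM}(\mathbf z)<0\}},\qquad\Delta>0.$$

We call $x:=-\mathrm{SUM}(\mathbf z)/(\sigma\sqrt n)$ the *position* of $\mathbf z$. With $D:=\Delta/\sigma$, selection keeps the offspring with the largest values of

$$F(x):=x-D\cdot\mathbb 1_{\{x>0\}}.$$

Ties have probability zero. An individual is *crossed* if $x>0$ and *uncrossed* otherwise. The *escape time* $\tau$ is the first time from which on all parents are crossed forever. We identify an interval of positions with the set of search points having these positions.

A mutation changes the position by a random gain $G$. In both cases $G$ is symmetric, has variance 1 and a log-concave density, and its even moments are at most the Gaussian ones. Hence $\mathbb E\,e^{\theta G}\le e^{\theta^2/2}$. Let $S_t$ be the sum of $t$ independent gains. It is log-concave too, so its density is at most $1/\sqrt t$ (Lovász and Vempala, 2007, Lemma 5.5). In particular, $\mathbb P\{S_t\ge\sqrt t/4\}\ge1/4$.

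Let $W_0,W_1,\dots$ denote the *free walk*, which adds independent mutations without any selection. If $h\ge0$ is a function of the lineage of an individual, and $W_0$ is uniform in $P_0$, then

$$\mathbb E\sum_{O_t}h\;\le\;\mu\,r^{-t}\;\mathbb E\,h(W_0,\dots,W_t).\tag{1}$$

Indeed, given the past, the sum has expectation $r^{-1}\sum_{P_{t-1}}\bar h$, where $\bar h$ is $h$ averaged over the last mutation. Now use $P_{t-1}\subseteq O_{t-1}$ and induction.

A walk that starts at the edge is unlikely to stay uncrossed for long. Its chances are much better if we disregard an initial period (see the appendix for a proof).

**Proposition 1.** *For integers $0\le u\le v$, we have $\mathbb P\{S_t\le0\text{ for all }u\le t\le v\}\ge\frac18\sqrt{(u+1)/(v+1)}$.*

Fix an integer $N$ so large that $\alpha:=1/(64\sqrt N)$ satisfies $e^{-(N-1)\alpha}\le\alpha$. From now on, let

$$u:=\lceil\alpha/s\rceil,\qquad v:=Nu\le 2N\lambda/k.$$

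The probability in Proposition 1 is then at least $8\alpha$. Before step $u$, selection discards too few individuals to matter. Between steps $u$ and $v$, a subpopulation that is spared would outgrow the whole population. The next lemma makes this precise for any fitness function.

**Lemma 2.** *Let $I\subseteq\mathbb R^n$ be measurable. Assume that the free walk from each member of $P_0$ satisfies $\mathbb P\{W_t\in I\text{ for all }u\le t\le v\}\ge4\alpha$. Then with probability at least $1-e^{-ck}$, an offspring lying in $I$ is discarded within $v$ steps.*

*Proof.* Let $\zeta$ be the first step in which an offspring in $I$ is discarded. Put

$$h_t(\mathbf z):=\mathbb P\{W_j\in I\text{ for all }\max\{t,u\}\le j\le v\mid W_t=\mathbf z\}.$$

Let $A_t$ and $B_t$ be the averages of $h_t$ over $O_t$ and $P_t$, respectively. Then $B_0\ge4\alpha$ and $\mathbb E[A_t\mid\text{past}]\ge B_{t-1}$. Let $\xi_t:=A_t-\mathbb E[A_t\mid\text{past}]$.

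Since only $k$ offspring are discarded, for $t<u$ we have $B_t\ge A_t-s\ge B_{t-1}+\xi_t-s$. For $t\ge u$, the function $h_t$ vanishes outside $I$. So on $\{\zeta>v\}$ we have $rB_t=A_t\ge B_{t-1}+\xi_t$ for $u\le t\le v$. Chaining these inequalities gives

$$r^{v-u+1}B_v\;\ge\;4\alpha-(u-1)s+\sum_{t=1}^v r^{\max\{t-u,0\}}\xi_t .$$

The left side is at most $e^{-(N-1)us}\le\alpha$, and $(u-1)s\le\alpha$. Hence $\zeta>v$ forces the sum to be at most $-2\alpha$.

Given the past, $\xi_t$ is the average of $\lambda$ independent centered variables, each with a range of length at most 1. By the martingale form of Hoeffding's (1963) inequality,

$$\mathbb P\{\zeta>v\}\le e^{-2(2\alpha)^2\lambda/v}\le e^{-4\alpha^2k/N}.\qquad\square$$

When an offspring is discarded, all survivors are better than it. This pulls the whole population back to the local-optimum region.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all $\mu<\lambda$. Let the $(\mu,\lambda)$ ES minimize $\mathrm{LINCLIFF}_n^\Delta$ with $D=\Delta/\sigma\ge C\sqrt{\lambda\ln\lambda}$, and let $P_0\subset[-D/2,0]$. Then for every $t\in\mathbb N_0$, with probability at least $1-2t\,e^{-c(\lambda-\mu)}$, we have $\tau>t$ and no point better than the local optima is generated in the first $t$ steps. In particular, $\mathbb E\,\tau\ge e^{c(\lambda-\mu)}/4$.*

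*Proof.* Let $I:=[-D/2,0]$. A walk from the upper half of $I$ lies in $I$ at all times in $[u,v]$ if $S_j\le0$ at these times and $\max_{j\le v}|S_j|\le D/4$. The lower half is symmetric. By Proposition 1 and Kolmogorov's inequality, this has probability at least $8\alpha-16v/D^2\ge4\alpha$. So Lemma 2 applies to every population in $I$.

A *round* starts with a population in $I$ and ends with the first step that discards an offspring in $I$. It *fails* if it lasts more than $v$ steps, or if an offspring with $x\ge D/2$ appears within $v$ steps. Since $r^{-u}\le\lambda/(1-\alpha)\le2\lambda$, inequality (1) bounds the probability of the second event by

$$v\,\lambda\,(2\lambda)^N e^{-D^2/(8v)}\le 2N\lambda^2(2\lambda)^N\lambda^{-C^2k/(16N)}\le e^{-k}$$

for $C$ large enough. Thus a round fails with probability at most $2e^{-ck}$.

At the end of a round that does not fail, every survivor has $F\ge-D/2$, whereas every crossed offspring has $F<-D/2$. So the population lies in $I$ again, and the next round starts. Each round lasts at least one step, and points better than the local optima have $x>D$. A union bound over $t$ rounds gives the first claim. Summing over $t$ gives the second. $\square$

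For unit mutations and $\Delta=1$, the condition on $D$ holds for all $\lambda\le cn/\ln n$.

## 3 The linear scenario: a matching upper bound

The escape has three parts. Selection brings the population close to the cliff. A fluctuation of probability $e^{-O(k)}$ carries most of it across. A second such fluctuation removes the individuals left behind while the rest move away. Put

$$\varepsilon:=\frac1{100},\quad T:=\lceil\varepsilon/s\rceil,\quad \ell:=\frac{\sqrt T}{100},\quad\theta:=\frac{\theta_0}{\sqrt T},\quad\gamma:=\frac{\theta\ell}8=\frac{\theta_0}{800},\quad g:=\frac{\gamma\varepsilon}{100}.$$

Here the constant $\theta_0\in(0,1]$ is so small that

$$e^{\theta_0^2/2}(1-\gamma\varepsilon/10)<1.\tag{2}$$

Note that $\varepsilon\le sT\le2$, that $T\le\lambda$, and that $r^{T-1}\ge1-\varepsilon$.

To estimate the probability of a fluctuation, we use *biased* runs. An offspring is determined by a pair (parent, gain). Let $\mathcal B$ be a set of such pairs, possibly depending on the past, and let $p$ be its probability. A step is *biased against $\mathcal B$ with strength $q\in[0,1]$* if its offspring are drawn independently with density $\varphi:=(1-q\mathbb 1_{\mathcal B})/(1-qp)$ relative to the regular law. If all densities are at most $\kappa$, then (1) holds with an extra factor $\kappa^t$.

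Let $\mathbb Q$ be the law of a biased run. As $\mathbb E[\varphi\ln\varphi]\le\mathbb E(\varphi-1)^2$, the chain rule bounds the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ by the *cost*

$$\Lambda:=\lambda\;\mathbb E_{\mathbb Q}\sum_t\frac{q_t^2\,p_t(1-p_t)}{(1-q_tp_t)^2}.$$

The data-processing inequality then gives, for every event $E$,

$$\mathbb P(E)\ge\exp\bigl(-(\Lambda+\ln2)/\mathbb Q(E)\bigr).\tag{3}$$

Selection can only act on a population that is spread out. Let $\pi_t$ be the fraction of pairs of distinct members of $O_t$ whose positions differ by at least $2\ell$. The appendix proves the following two facts.

**Proposition 4.**

*(a) Consider a regular or biased run whose densities are at most $\kappa$, where $1\le\kappa^T\le1.2$. For every $P_0$ and every selection rule, $\mathbb E\,\pi_t\ge0.9$ for $T/2\le t\le T$.*

*(b) Remove any $b$ members of $O_t$, and then the $j<\lambda-b$ members with the smallest positions among the rest. The second removal multiplies the average of $e^{-\theta x}$ by at most $1-\gamma\,(j/\lambda)\,(\pi_t-2b/\lambda)^+$.*

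Let $Y_t$ and $\bar Y_t$ be the averages of $e^{-\theta x}$ over $P_t$ and $O_t$, respectively. Call a population *near* if at least $g\mu$ of its members have $x\ge-\sqrt{T/g}$, and *far* otherwise.

**Lemma 5.** *On LINCLIFF, if $P_0$ is far, then $\mathbb E\sqrt{Y_T}\le(1-c)\sqrt{Y_0}$. On SUM, this holds for every $P_0$.*

*Proof.* We have $\mathbb E[\bar Y_t\mid\text{past}]\le e^{\theta^2/2}Y_{t-1}$. With $\rho_t:=Y_t/\bar Y_t$, write $Y_T=Y_0\prod_t(\bar Y_t/Y_{t-1})\prod_t\rho_t$. The Cauchy–Schwarz inequality yields

$$\bigl(\mathbb E\sqrt{Y_T}\bigr)^2\le Y_0\,e^{\theta_0^2/2}\;\mathbb E\prod_{t=1}^T\rho_t .\tag{4}$$

Let $b_t$ be the number of crossed offspring discarded in step $t$. Once these are removed, the other $k-b_t$ discarded offspring have the smallest positions among the rest. So Proposition 4(b) gives $\rho_t\le(1-b_t/\lambda)^{-1}(1-\gamma y_t)$, where

$$y_t:=(s-b_t/\lambda)(\pi_t-2b_t/\lambda)^+\ge s\pi_t-3b_t/\lambda .$$

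Let $U:=\prod_t(1-b_t/\lambda)^{-1}\ge1$. Since $0\le\gamma\sum_ty_t\le1$, we obtain $\prod_t\rho_t\le U-\frac\gamma2\sum_ty_t$.

Let $Z$ be the probability that the free walk from a uniform member of $P_0$ is crossed at one of the times $1,\dots,T$. As $P_0$ is far, Kolmogorov's inequality gives $Z\le2g$. Let $A_t$ and $B_t$ be the averages of $\mathbb P\{x+S_j>0\text{ for some }0\le j\le T-t\}$ over $O_t$ and $P_t$, and put $B_0:=Z$. Then $\mathbb EA_t\le\mathbb EB_{t-1}$ and $rB_t+b_t/\lambda\le A_t$. Telescoping gives $\sum_tr^{t-1}\mathbb E\,b_t/\lambda\le Z$, and hence

$$\mathbb E\sum_tb_t/\lambda\le Z/(1-\varepsilon).$$

Next we show $\mathbb E\,U\le1+4Z$. If $T\ge2$, then $\sum_tb_t/\lambda\le sT\le2\varepsilon$, so $U\le1+2\sum_tb_t/\lambda$ and the claim follows. If $T=1$, let $b\sim\mathrm{Bin}(\lambda,Z)$ be the number of crossed offspring. Since $b_1\le\min\{b,\lambda-1\}$, we have $U-1\le2b/(\lambda-b+1)$. The claim now follows from

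$$\mathbb E\frac b{\lambda-b+1}=\sum_{i=1}^\lambda\binom\lambda{i-1}Z^i(1-Z)^{\lambda-i}\le\frac Z{1-Z}.$$

By Proposition 4(a), $\mathbb E\sum_ts\pi_t\ge0.45\,\varepsilon$. Altogether,

$$\mathbb E\prod_t\rho_t\le1+5Z-0.2\,\gamma\varepsilon\le1-\gamma\varepsilon/10,$$

and (2) and (4) finish the proof. On SUM, the same calculation applies with $b_t$ and $Z$ replaced by 0. $\square$

On SUM we always have $\rho_t\le1$. Iterating the lemma therefore gives

$$\mathbb E\sqrt{Y_t}\le\mathbb E\sqrt{\bar Y_t}\le Ce^{-ct/T}\sqrt{Y_0}\qquad\text{for all }t\ge1\text{, on SUM.}\tag{5}$$

The next lemma holds whichever offspring are discarded, so the cliff cannot interfere with it.

**Lemma 6.** *For every $\delta\in(0,1/2]$ there is a $C_\delta$ with the following property. Assume that at least $g\mu$ members of $P_0$ have $x\ge a$. Then with probability at least $e^{-C_\delta k}$, within $C_\delta T$ steps a population arises in which at least $(1-\delta)\mu$ members have $x\ge a+\sqrt T/C_\delta$.*

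*Proof.* We choose constants $K\ge8$, $\beta\in(0,1)$ and $s_0>0$ in this order, depending only on $\delta$.

Suppose first that $s\ge s_0$. With probability at least $(g/4)^\lambda$, every offspring of the first step has a parent with $x\ge a$ and gains at least $1/4$. This suffices, because $\lambda\le k/s_0$ and $T\le2/s_0$.

Now let $s<s_0$. Put $T_1:=\lfloor g/(8s)\rfloor$, $T_2:=\lfloor\beta T_1\rfloor$ and $g':=g/32$. We take $s_0$ so small that $T_2\ge2K$. Then $T$, $T_1$ and $T_2$ are all $\Theta(1/s)$.

*Spreading.* Run $T_1$ regular steps and mark the parents with $x\ge a+\sqrt{T_1}/4$. By (1), the expected fraction of unmarked parents is at most

$$r^{-T_1}(1-g/4)\le\frac{1-g/4}{1-g/8}\le1-g/8.$$

So with probability at least $g/16$, the marked fraction is at least $g/16=2g'$. Assume this, restart the clock, and let offspring inherit marks.

*Taking over.* Bias the next $T_2$ steps against unmarked offspring, with strength $q:=K/T_2\le1/2$. The cost is at most $\lambda T_2q^2=O(k)$. Let $f_t$ be the fraction of unmarked parents. Since $s\le qg'/2$, as long as $f_t\le1-g'$ we have

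$$\mathbb E_{\mathbb Q}[f_{t+1}\mid\text{past}]\le\frac{f_t(1-q)}{(1-qf_t)\,r}\le f_t\,\frac{1-qg'}{1-s}\le f_t\,(1-qg'/2).$$

By the maximal inequality, $f_t$ exceeds $1-g'$ during these steps with probability at most $(1-2g')/(1-g')\le1-g'$. The probability that it does not, and yet $f_{T_2}>\delta/2$, is at most $2e^{-Kg'/2}/\delta$. We choose $K$ so that this is at most $g'/3$.

Finally, consider the fraction of $P_{T_2}$ whose lineage has lost more than $\sqrt{T_1}/8$ in these steps. By (1) with $\kappa=e^{2q}$ and Chebyshev's inequality, its expectation is at most $2e^{2K}\cdot64\beta$. We choose $\beta$ so that this fraction exceeds $\delta/2$ with probability at most $g'/3$.

Thus, with $\mathbb Q$-probability at least $g'/3$, at least $(1-\delta)\mu$ parents end up with $x\ge a+\sqrt{T_1}/8$. Now apply (3). $\square$

Getting most of the population across is not enough, since at a high cliff the few uncrossed individuals are the best ones. We suppress them at a cost proportional to their number. Let $X_t$ be the average of $w(x):=\min\{1,e^{-\theta x}\}$ over $P_t$.

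**Lemma 7.** *There is an absolute constant $\delta_0\in(0,1/20]$ such that, for every $\Delta$, if $X_0\le\delta_0$ then $\mathbb P\{\tau\le CT\ln\lambda\}\ge e^{-Ck}$.*

*Proof.* Let $\nu$ be the first time with $X_\nu>1/20$. Bias each step $t\le\nu$ against uncrossed offspring, with strength $q:=\min\{1,8s\}$. Later steps are regular.

Consider a step $t\le\nu$. Let $m_t$ be the regular conditional expectation of $w$ for one offspring. Then

$$p_t\le m_t\le e^{\theta^2/2}X_{t-1}\le1/10.$$

So the densities are at most $\kappa:=1/(1-q/10)$, and $\kappa^T\le\frac{10}9/(1-\varepsilon)\le1.2$.

Let $b_t$ now be the number of uncrossed offspring, and let $\Sigma_t$ be the sum of $w$ over the crossed ones. We claim that

$$X_t\le M_t(1-\gamma y_t),\quad\text{where}\quad M_t:=\frac{\Sigma_t+(1+4s)b_t}\lambda,\quad y_t:=s\,(\pi_t-2b_t/\lambda)^+.\tag{6}$$

Suppose that $b_t<\mu$. Uncrossed offspring have the maximal weight 1. So the discarded offspring weigh at least as much as the $k$ crossed offspring with the smallest positions. Proposition 4(b) gives

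$$X_t\le\frac{b_t}\mu+\frac{\mu-b_t}\mu\cdot\frac{\Sigma_t}{\lambda-b_t}(1-\gamma y_t)\le\frac{b_t}\mu+\frac{\Sigma_t}\lambda(1-\gamma y_t).$$

If $b_t\ge\mu$, the final bound is trivial. If $q=1$, then $b_t=0$. Otherwise $s<1/8$, so $(1+4s)(1-s)^2\ge1$ and therefore $1/\mu\le(1+4s)(1-\gamma y_t)/\lambda$. This proves (6).

The bias compensates for the extra term in $M_t$:

$$\mathbb E_{\mathbb Q}[M_t\mid\text{past}]=\frac{m_t-p_t+(1-q)(1+4s)p_t}{1-qp_t}\le\frac{m_t-qp_t/2}{1-qp_t}\le m_t .$$

In particular, $e^{-\theta^2t/2}X_t\mathbb 1_{\{\nu\ge t\}}$ is a $\mathbb Q$-supermartingale.

For $t>\nu$ put $y_t:=s\pi_t$. Proposition 4(a) and $p_t\le1/10$ give $\mathbb E_{\mathbb Q}\,y_t\ge0.7s$ for $T/2\le t\le T$. Hence $\mathbb E_{\mathbb Q}\prod_{t\le T}(1-\gamma y_t)\le1-\gamma\varepsilon/10$. As in (4), with $M_t$ in place of $\bar Y_t$, we obtain

$$\mathbb E_{\mathbb Q}\bigl[\sqrt{X_T}\,;\,\nu\ge T\bigr]\le(1-c)\sqrt{X_0}.$$

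Iterating over blocks of $T$ steps, and using the supermartingale within the last block, gives

$$\mathbb E_{\mathbb Q}\bigl[\sqrt{X_t}\,;\,\nu\ge t\bigr]\le Ce^{-ct/T}\sqrt{\delta_0}\qquad\text{for all }t.\tag{7}$$

We draw three conclusions from (7).

1) On $\{\nu>jT\}$, the maximal inequality bounds the conditional probability of $\nu\le(j+1)T$ by $40X_{jT}\le40\sqrt{X_{jT}}$. Summing over $j$ gives $\mathbb Q\{\nu<\infty\}\le1/4$ for $\delta_0$ small enough.

2) An uncrossed member of $P_t$ implies $X_t\ge1/\mu$. So the $\mathbb Q$-probability that $\nu=\infty$ and $\tau>t_1$ is at most $C\sqrt\mu\,Te^{-ct_1/T}$. This is at most $1/4$ for some $t_1=O(T\ln\lambda)$.

3) The cost is at most $2\lambda q^2\sum_t\mathbb E_{\mathbb Q}[p_t\,;\,\nu\ge t]=O(\lambda s^2T)=O(k)$.

Thus $\mathbb Q\{\tau\le t_1\}\ge1/2$, and (3) finishes the proof. $\square$

It remains to show that failed attempts do not take too long.

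**Theorem 8.** *There is an absolute constant $C$ such that the following holds for all $\mu<\lambda$. Let the $(\mu,\lambda)$ ES minimize $\mathrm{LINCLIFF}_n^\Delta$, and let $P_0\subset[-d,0]$. Then for every $\Delta>0$,*

$$\mathbb E\,\tau\le C\,d\sqrt{\frac\lambda{\lambda-\mu}}+e^{C(\lambda-\mu)}\,\lambda\ln^2\lambda .$$

*Proof.* From a near population, a constant number of applications of Lemma 6 with $\delta=\delta_0/2$ lead to one with $X\le\delta_0$. Together with Lemma 7, there are $L=O(T\ln\lambda)$ and $p^*=e^{-O(k)}$ such that

$$\mathbb P\{\tau\le t+L\mid P_0,\dots,P_t\}\ge p^*\quad\text{whenever }P_t\text{ is near.}\tag{8}$$

Let $t_0:=0$, and let $t_{j+1}$ be the first time $t\ge t_j+T$ at which $P_t$ has an uncrossed member. An index $j$ with $t_j<\infty$ is *near* or *far* according to $P_{t_j}$. It is also called *clear* if all of $P_{t_j+T}$ is crossed, in which case that population is near. Let $N_{\rm near}$, $N_{\rm far}$ and $N_{\rm clear}$ count these indices.

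*Near and clear indices.* By (8), each such index satisfies $t_j<\tau\le t_j+T+L$ with conditional probability at least $p^*$. In any run, at most $L/T+2$ indices satisfy this. Hence

$$\mathbb E\,N_{\rm near}+\mathbb E\,N_{\rm clear}=O(\ln\lambda)/p^*.$$

*Returns after a clear index.* Let $j$ be clear, and put $R:=t_{j+1}-t_j-T$. As long as all survivors are crossed, selection on LINCLIFF agrees with selection on SUM. So the next $R$ offspring populations are those of a run on SUM that starts with $Y\le1$. The last of them contains an uncrossed individual and thus has $\bar Y\ge1/\lambda$. By (5), $\mathbb P\{R=t\}\le C\sqrt\lambda\,e^{-ct/T}$, which gives

$$\mathbb E[R\,;R<\infty]=O(T\ln\lambda).$$

Since always $Y_t\le\lambda\bar Y_t$, summing (5) over $t$ also gives $\mathbb E[\sqrt{Y_{t_{j+1}}}\,;R<\infty]=O(\sqrt\lambda\,T)$.

*Far indices.* Follow the potential $\Psi:=\ln(1+\sqrt Y)$ along the times $t_0,t_0+T,t_1,t_1+T,\dots$, and put $\Psi:=0$ once these are infinite. Initially $\Psi\le1+\theta d$. Jensen's inequality gives the following bounds on its expected changes.

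- If $j$ is far, then $Y_{t_j}\ge1/2$. By Lemma 5, $\Psi$ drops by at least $c$ between $t_j$ and $t_j+T$.
- If $j$ is near, then (1) bounds the expectation of $Y_{t_j+T}$ by $4\lambda Y_{t_j}$. So $\Psi$ rises by $O(\ln\lambda)$.
- Between $t_j+T$ and $t_{j+1}$, the potential changes only if $j$ is clear. It then rises by $O(\ln\lambda)$.

As $\Psi\ge0$, it follows that $\mathbb E\,N_{\rm far}=O(\theta d+\ln^2\lambda/p^*)$.

In particular, there is almost surely a last finite $t_j$, and then $\tau\le t_j+T$. Therefore

$$\mathbb E\,\tau\le T\,\mathbb E[N_{\rm far}+N_{\rm near}]+O(T\ln\lambda)\,\mathbb E\,N_{\rm clear}=O\bigl(d\sqrt T+T\ln^2\lambda/p^*\bigr).$$

The claim follows from $T\le2\lambda/k$. $\square$

Let $\lambda$ and $d$ be polynomial in $n$. Theorems 3 and 8 show that the expected escape time has a polynomial bound independent of $\Delta$ if and only if $\lambda-\mu=O(\log n)$.

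## 4 Extension to CLIFF

We now use Gaussian mutations on the bimodal function of Jägersküpper and Witt (2005),

$$\mathrm{CLIFF}_n^\Delta(\mathbf z):=|\mathbf z|+\Delta\cdot\mathbb 1_{\{|\mathbf z|<1-\Delta\}}.$$

With the position $x:=(1-\Delta-|\mathbf z|)/\sigma$, selection again maximizes $F$. The start and the target below are those of Theorem 6 in Jägersküpper and Storch (2006).

Curvature now pushes the free walk outwards. The population may drift away from the cliff, so we cannot confine it to one interval as before. Instead, we show that a lineage cannot stay close to the cliff for long unless the whole population joins it.

**Theorem 9.** *There are absolute constants $c,C>0$ such that the following holds. Let $\Delta\in(0,0.3]$ be a constant, and let $\mu<\lambda\le n^{1/5}$. Let the $(\mu,\lambda)$ ES minimize $\mathrm{CLIFF}_n^\Delta$ using Gaussian mutations of fixed strength $\sigma$, starting from points with norms in $[1.2,1.3]$. Let $\tau^*$ be the first step that generates a point of norm at most $0.6$.*

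*(a) If $\sigma=O(1/n)$ and $n$ is large enough, then $\mathbb P\{\tau^*\le t\}\le3t\,e^{-c(\lambda-\mu)}$ for all $t\in\mathbb N$.*

*(b) If $\sigma=n^{-4}e^{-C(\lambda-\mu)}$, then $\tau^*\le n^5e^{C(\lambda-\mu)}$ with probability $1-o(1)$.*

*Proof.* (a) We have $D=\Omega(n)$. Put

$$J:=3n^{0.1},\quad H:=\lfloor n^{0.8}\rfloor,\quad v':=\lceil\lambda\ln n\rceil,\quad I_1:=[-D/4,0],\quad I_2:=[-D/2,0].$$

Then $v,v'\le H$ and $HJ=o(D)$. A *seed* is a parent in $[-D/8,0]$. Consider the following events.

1) Within $t+v$ steps, a mutation of a parent of norm at least $1/2$ changes the position by more than $J$.

2) For some $j<t$ we have $P_j\subset[-D/3,0]$, but steps $j+1,\dots,j+v$ discard no offspring in $I_2$.

3) For some $j<t$, at least $\lfloor H/v\rfloor$ of $P_j,\dots,P_{j+H}$ contain a seed, but steps $j+1,\dots,j+H+v'$ discard no offspring in $I_1$.

Each has probability at most $te^{-ck}$ (see the appendix). Assume that none occurs. Call a time *clean* if all parents are uncrossed. Time 0 is clean. We claim that every clean time $j<t$ is followed by another within $v$ steps.

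Let $j$ be the first counterexample. By induction over the steps up to $j+v$, all individuals have $x\le vJ$, and hence norm at least $0.7-o(1)$, and no mutation moves by more than $J$.

The population $P_{j+1}$ has a crossed member. Since the run starts at $x\le-D$, this forces $j\ge2H$. The ancestors of this member in $P_{j-2H},\dots,P_j$ have $x\ge-D/8$. By the minimality of $j$, at least $\lfloor H/v\rfloor$ times in $[j-2H,j-H]$ are clean. At each of them the ancestor is a seed.

As event 3 does not occur, some step in $(j-2H,j]$ discards an offspring in $I_1$. All survivors of that step have $x\ge F(x)\ge-D/4$. Therefore $P_j\subset[-D/3,0]$. As event 2 does not occur, one of the next $v$ steps discards an offspring in $I_2$. Every crossed offspring of that step has $F\le vJ-D<-D/2$ and is discarded too. So that time is clean, a contradiction.

The claim implies that all offspring of the first $t$ steps have $x\le vJ$. Their norms are thus at least $1-\Delta-o(1)>0.6$.

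(b) Take $C$ from Theorem 8, and let $t_1:=\lfloor n/(2\sigma)\rfloor$. Consider the run on LINCLIFF with the same $D$ and the same initial positions. Theorem 8 with $d=0.6/\sigma$ gives $\mathbb E\,\tau=O(n^{1/4}/\sigma)$. So $\tau\le t_1$ with probability $1-o(1)$.

On $\{\tau=i\}$, the run agrees from time $i$ on with a run on SUM that starts with $Y\le1$. We apply (5) and Markov's inequality to each such run with $i\le t_1$. The probability that $\tau\le t_1$ and some member of $P_{2t_1}$ has $x<0.4/\sigma$ is then at most

$$C\,(t_1+1)\sqrt\mu\;e^{0.2/\sigma-ct_1/T}=o(1).$$

So with probability $1-o(1)$, this run reaches the position $(0.4-\Delta)/\sigma$ within $n/\sigma$ steps. On CLIFF, that position corresponds to norm $0.6$. The appendix shows that, up to its first hit and for $n/\sigma$ steps, the two position processes are at total variation distance $o(1)$. $\square$

Hence, for $\lambda\le n^{1/5}$, some fixed $\sigma=O(1/n)$ gives a polynomial runtime with constant probability exactly when $\lambda-\mu=O(\log n)$. Part (b) uses a very small $\sigma$ and makes no claim of linear time. Part (a) covers the choice $\sigma=\Theta(1/n)$ of Jägersküpper and Storch. In this range of $\lambda$, no choice of $\mu$ with a superlogarithmic birth surplus preserves even a polynomial version of their bound.

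## Appendix

**Proof of Proposition 1.** Let $M:=\max_{0\le j\le u}S_j$ and $M':=\max_{u\le j\le v}(S_j-S_u)$. The event in question is $\{-S_u\ge M'\}$, and $M'$ is independent of the first $u$ gains. By symmetry and Lévy's inequality, its probability is at least $\frac12\mathbb P\{M\ge M'\}$.

By time reversal and symmetry, $M$ has the law of $\max_{j\le u}(S_j-S_u)$. So $\mathbb P\{M\ge M'\}$ is the probability that $S_0,\dots,S_v$ attains its maximum at an index $j\le u$.

For continuous symmetric increments, the maximum is at index $j$ with probability $a_ja_{v-j}$, where $a_j:=\binom{2j}j4^{-j}$. This is Sparre Andersen's arcsine law (Feller, 1971, Section XII.8). The $a_j$ decrease, and $a_j\ge1/(2\sqrt{j+1})$. Hence the probability in question is at least $\frac12(u+1)a_ua_v\ge\frac18\sqrt{(u+1)/(v+1)}$. $\square$

**Proof of Proposition 4.** (a) For $h:\mathbb R\to[0,1]$, let $\Gamma_t(h)$ be the expected average of $h(x-x')$ over ordered pairs of distinct members of $O_t$. Put $(\mathcal Kh)(y):=\mathbb E\,h(y+S_2)$. Two distinct offspring are conditionally independent, and under the regular law they share their parent with probability $1/\mu$. Since $P_{t-1}\subseteq O_{t-1}$, we have

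$$\Gamma_1(h)\le\kappa^2\sup\mathcal Kh,\qquad\Gamma_t(h)\le\kappa^2\bigl(1/\mu+r^{-2}\,\Gamma_{t-1}(\mathcal Kh)\bigr)\quad\text{for }t\ge2.$$

By induction, $\Gamma_t(h)\le\kappa^{2t}r^{-2(t-1)}\bigl(\sup\mathcal K^th+(t-1)/\mu\bigr)$.

Take $h:=\mathbb 1_{(-2\ell,2\ell)}$ and $T/2\le t\le T$. The density bound for $S_{2t}$ gives $\sup\mathcal K^th\le4\ell/\sqrt{2t}\le0.04$. If $T\ge2$, then $s<\varepsilon$ and $(t-1)/\mu\le(T-1)s/r\le\varepsilon/(1-\varepsilon)$. If $T=1$, this term vanishes. Thus

$$1-\mathbb E\,\pi_t\le1.44\cdot(1-\varepsilon)^{-2}\cdot0.051<0.1.$$

(b) We may assume $j\ge1$. Among the $\lambda-b$ remaining offspring, the fraction of pairs at distance at least $2\ell$ is at least $\pi:=(\pi_t-2b/\lambda)^+$. Shift the positions so that 0 separates the $j$ smallest from the others.

Every such pair has a member with $|x|\ge\ell$. So these members make up a fraction of at least $\pi/2$ of the remaining offspring, and hence of one of the two groups. Let $A\ge1$ and $B\le1$ be the averages of $e^{-\theta x}$ over the removed group and the kept group. Then $A\ge1+\pi\theta\ell/2$ or $B\le1-\pi\theta\ell/4$. In both cases $A/B\ge1+2\gamma\pi$.

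The average before the removal equals

$$B+\frac j{\lambda-b}(A-B)\ge B\,(1+2\gamma\pi j/\lambda).$$

The claim follows from $1/(1+2y)\le1-y$ for $0\le y\le1/2$. $\square$

**Additional Calculations for the Proof of Theorem 9.**

*Event 1.* Let $|\mathbf z|\ge1/2$. Let $\mathbf m$ be standard Gaussian, with component $m_{\mathbf z}$ in the direction of $\mathbf z$. Then

$$\sigma m_{\mathbf z}\le|\mathbf z+\sigma\mathbf m|-|\mathbf z|\le\sigma m_{\mathbf z}+\sigma^2|\mathbf m|^2.$$

So the position changes by at most $J$ unless $|m_{\mathbf z}|>2n^{0.1}$ or $|\mathbf m|^2>2n$. Since $k\le n^{0.2}$, event 1 has probability at most

$$(t+v)\,\lambda\,\bigl(2e^{-2n^{0.2}}+e^{-n/8}\bigr)\le te^{-k}.$$

*Event 2.* A free walk from an uncrossed point $\mathbf z$ is uncrossed whenever $\langle W_i-\mathbf z,\mathbf z\rangle\ge0$. Proposition 1 applies to this projection. Moreover, Doob's inequality gives

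$$\mathbb P\Bigl\{\max_{i\le j}|W_i-\mathbf z|>\Delta/8\Bigr\}\le64\sigma^2nj/\Delta^2=O(j/n).\tag{9}$$

So a walk from $[-D/3,0]$ lies in $I_2$ at all times in $[u,v]$ with probability at least $8\alpha-o(1)$. Lemma 2 and a union bound over $j<t$ give the bound $te^{-ck}$.

*Event 3.* Suppose that $P_0$ contains a seed. Let $h_i(\mathbf z)$ be the probability that a free walk from $\mathbf z$ lies in $I_1$ at all times $0,\dots,v'-i$. By Proposition 1, applied to the times $0,\dots,v'$, and by (9), we have

$$M_0:=\sum_{P_0}h_0\ge n^{-0.11}.$$

Put $M_i:=r^i\sum_{O_i}h_i$, and let $\zeta$ be the first step that discards an offspring in $I_1$. Since $h_i$ vanishes outside $I_1$, the process $M_i$ stopped at $\zeta$ is a submartingale. Hence

$$n^{-0.11}\le\lambda\,\mathbb P\{\zeta\le v'\}+\lambda r^{v'}.$$

As $r^{v'}\le1/n$, we obtain $\mathbb P\{\zeta\le v'\}\ge n^{-1/3}$.

Now fix $j$. From time $j$ on, start a trial of $v'$ steps whenever a seed is present and no trial is running. Event 3 for this $j$ requires that the first $\lfloor H/v\rfloor/v'$ trials all fail. Since $v\le2N\lambda/k$, their number is $\Omega(kn^{0.4}/\ln n)$, which exceeds $kn^{1/3}$. So they all fail with probability at most $e^{-k}$. A union bound over $j<t$ finishes this case.

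*The comparison in part (b).* A parent of norm $R$ has an offspring of norm $\sqrt{(R+\sigma\eta)^2+\sigma^2V}$, where $\eta\sim\mathcal N(0,1)$ and $V\sim\chi^2_{n-1}$ are independent. We modify the run by drawing $\omega\sim\mathcal N(0,1)$ and setting $\eta:=\omega-\psi(\omega)$. Here $\psi:=0$ if $\sigma^2V>1/100$, and otherwise

$$\psi(\omega):=\frac{\varrho-\sqrt{\varrho^2-\sigma^2V}}\sigma,\qquad\varrho:=\max\{R+\sigma\omega,\,1/4\}.$$

If $R\ge0.6$, $\sigma^2V\le1/100$ and $|\sigma\omega|\le1/4$, then the offspring has norm exactly $R+\sigma\omega$. Its position thus changes by $-\omega$, as on LINCLIFF. By Markov's inequality, one of the last two conditions fails for some of the at most $\lambda n/\sigma$ offspring with probability $O(\lambda\sigma n^2)=o(1)$.

It remains to compare the modified run with the true one. We have $0\le\psi\le4\sigma V$ and $0\le-\psi'\le16\sigma^2V$. So $\omega\mapsto\omega-\psi(\omega)$ is an increasing bijection. Given $R$ and $V$, the relative entropy of the modified $\eta$ with respect to $\mathcal N(0,1)$ is

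$$\mathbb E\bigl[-\omega\psi+\psi^2/2-\ln(1-\psi')\bigr]\le\mathbb E\bigl[-\psi'+\psi^2/2\bigr]\le16\sigma^2V+8\sigma^2V^2,$$

where we used Gaussian integration by parts. Its average over $V$ is $O(\sigma^2n^2)$. By the chain rule, the relative entropy of the whole run is $O(\lambda\sigma n^3)=o(1)$. Pinsker's inequality gives total variation distance $o(1)$. $\square$
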